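# On locating the minimizer of a convex function on a cube by means of low-dimensional auxiliary problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Geometric methods of convex minimization in dimension $d$ are usually judged by the error in function value. The center-of-gravity method reaches accuracy $\varepsilon$ after $O(d\log(1/\varepsilon))$ gradient evaluations, and for small $\varepsilon$ this is optimal [1, 2]. Neither smoothness nor randomization changes the order [3]. Such methods do not control the distance to the minimizer, because the localization set may degenerate into a needle. Estimates in argument are therefore normally deduced from strong convexity and involve the condition number.

Pasechnyuk and Stonyakin [4] analyzed a method of Yu. E. Nesterov for a square. It minimizes the function along a midline, discards the half into which the gradient points, and alternates horizontal and vertical cuts. Later work extended it to hypercubes [5] and to a comparison oracle [6]. A related halving scheme is minimax optimal for a gradient-sign oracle on a special class of functions [7].

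Nesterov's method has a property that estimates in function value do not reflect. If the one-dimensional problems are solved exactly, the remaining square always contains the minimizer. The minimizer is thus located at a rate independent of the function. We ask: **how much of the minimizer can be located in this way in dimension $d$ by auxiliary problems of dimension $k$, and how many such problems are needed?** We know of no earlier treatment of this question.

The main result (Theorems 1 and 2) is that exactly $k+1$ coordinates of the minimizer can be found, in an orthonormal frame chosen by the method. For accuracy $\delta\le 1/(9d)$ the number of auxiliary problems is as follows, with absolute constants.

| Coordinates sought | Deterministic methods | Randomized methods |
|---|---|---|
| $k+1$ | $\Theta(d\log(1/\delta))$ | $\Theta((d-k)\log(1/\delta))$ |
| $k+2$ or more | no finite bound | no finite bound |

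So line searches locate the minimizer on a square, but on a three-dimensional cube they locate only a line passing near it. For $k=d-1$, halving is exactly minimax among deterministic methods, including the constant. Yet bisection along a single random direction is asymptotically $d$ times faster (Theorem 3). For $k\le d-2$ we also determine the unavoidable dependence on the condition number for deterministic methods (Theorem 4).

Several ingredients are borrowed. Method A adapts the projected-volume technique of [8]. The exchange step of Method B is the barycentric spanner construction of [9]. Theorem 4 builds on the resisting oracles and nested scales of [1, 3]. For $k=0$, the absence of a uniform rate in argument is a familiar fact.

Throughout, $|\cdot|$ and $\operatorname{dist}$ are Euclidean, and a *flat* is an affine subspace.

## 2. Description of the methods

### 2.1. Statement of the problem

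Let $\Pi=[-1,1]^d$, $0\le k\le d-1$ and $m=d-k$. The function $f$ is strictly convex and continuously differentiable near $\Pi$, and $x_*$ is its minimizer on $\Pi$.

A *query* is a nonempty compact convex set $S\subset\Pi$ of dimension at most $k$. The *answer* is the point $x_S=\arg\min_S f$, together with $f(x_S)$ and $\nabla f(x_S)$. A method makes at most $N$ adaptive queries and outputs a flat $A$ of prescribed dimension. It succeeds if $\operatorname{dist}(x_*,A)\le\delta$, where $0<\delta<1$. Finding $k+1$ coordinates means that $\dim A=m-1$.

A deterministic method must succeed for every $f$. A randomized method, assumed measurable, must succeed with probability at least $2/3$ for every $f$. Only queries are counted.

We use three known facts. In the first two, $G$ is an $n$-dimensional convex body with centroid $\bar y$.

- **(F1)** Every closed half-space containing $\bar y$ contains at least the fraction $1/e$ of the volume of $G$ [10].
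- **(F2)** For linear $\ell$, we have $\ell(\bar y)-\min_G\ell\ge(\max_G\ell-\min_G\ell)/(n+1)$ (Minkowski–Radon).
- **(F3)** Sections of codimension $j$ of a unit cube have volume at most $2^{j/2}$ [11]. Hence a uniform point of a cube of half-side $R$ lies within $\delta$ of a given flat of codimension $j$ with probability at most $(\sqrt2\,\delta/R)^j$.

### 2.2. Cuts

Let $\pi$ be a linear map onto a Euclidean space of dimension at least $m$. For $y\in\pi\Pi$, the *query at $y$* is $S=\Pi\cap\pi^{-1}(y)$. Put $\varphi(y)=f(x_S)$.

The constraints are linear, so the answer lets us compute a multiplier $g$ with $\langle\nabla f(x_S)-\pi^Tg,\,x-x_S\rangle\ge0$ on $\Pi$. By convexity,
$$f(x)\ge\varphi(y)+\langle g,\pi x-y\rangle\qquad(x\in\Pi).$$
If $g=0$, then $x_S=x_*$ and we stop. Otherwise
$$\{\varphi\le\varphi(y)\}\subset H_y:=\{w:\langle g,w-y\rangle\le0\}.\tag{1}$$
To *cut $G$ at $y$* means to replace $G$ by $G\cap H_y$.

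### 2.3. Method A (deterministic)

Start with $U=\mathbb R^d$ and $G=\Pi$. Here $\pi$ is the orthogonal projection onto the current $U$.

1. If $G$ has width at most $\delta/\sqrt d$ in a unit direction $u\in U$, record $u$ and any value $b$ of $\langle u,\cdot\rangle$ on $G$. Replace $U$ by $U\cap u^\perp$ and $G$ by its projection there.
2. Otherwise, query at the centroid of $G$ and cut $G$ there.
3. Repeat until $k+1$ pairs are recorded. Output $A=\{x:\langle u_i,x\rangle=b_i,\ i\le k+1\}$.

### 2.4. Method B (randomized)

The *core* of a convex body $G\subset\mathbb R^m$ with centroid $\bar y$ is the set $(m\bar y+G)/(m+1)$. Given a failure probability $\beta\in(0,1)$, put
$$\sigma=\frac{\beta^2}{8d^3},\qquad \tau=\frac{\sigma\delta}{45m^2},\qquad \mu_1=\frac{(\sigma\tau)^m}{m!},\qquad \mu_2=\frac{\beta\mu_1}{16(m+1)^m}.$$

1. Draw a standard Gaussian $m\times d$ matrix $\Gamma$. Put $\pi=\Gamma/\|\Gamma\|$, using the operator norm.
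2. Set $G=\pi\Pi$, and abort if $\operatorname{vol}G<\mu_1$. While $\operatorname{vol}G\ge\mu_1$, query at a uniform random point of the core and cut $G$ there. Let $x_0$ be the best answer, and put $c=f(x_0)$, $y_0=\pi x_0$.
3. Reset $G=\pi\Pi$. Put $b_i=\tau e_i$ and $x_i=x_0$ for $i=1,\dots,m$. While the core contains a point $y=y_0+\sum\alpha_jb_j$ with some $|\alpha_i|>2$, query at $y$.
   - If $\varphi(y)\le c$, replace $b_i$ by $y-y_0$ and $x_i$ by the answer.
   - Otherwise cut $G$ at $y$, and abort if $\operatorname{vol}G<\mu_2$.
4. Output an $(m-1)$-flat within $\tau$ of each of $x_0,\dots,x_m$. Abort if there is none.

## 3. Justification of the convergence estimates

**Theorem 1.**

(a) *Method A succeeds after at most $3d\ln(4d^3/\delta)$ queries.*

(b) *Method B makes $O\big(m\log\frac{2d}{\beta\delta}\big)$ queries and succeeds with probability at least $1-\beta$.*

**Proof of (a).**

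1. Queries are made only when $\dim U\ge m$, so they are admissible. By (1), $\pi x_*\in G\subset\pi\Pi$ throughout. The $u_i$ are orthonormal, so $\operatorname{dist}(x_*,A)\le\sqrt{k+1}\,\delta/\sqrt d\le\delta$.

2. Put $n=\dim U$ and $w_0=\delta/((d+1)\sqrt d)$. The least width of $G$ never falls below $w_0$. Indeed, projection does not decrease it, and before a cut it exceeds $\delta/\sqrt d$. By (F2), the cut retains $p+(G-p)/(n+1)$, where $p$ minimizes $\langle g,\cdot\rangle$ on $G$.

3. Hence $G-G$ contains the ball of radius $w_0$, and $G$ has a chord of length $w_0$ in every direction $u$. Steiner symmetrization gives
$$\operatorname{vol}_nG\ge\frac{w_0}{n}\operatorname{vol}_{n-1}(\text{projection of }G\text{ along }u).$$
So $\Psi=n!\operatorname{vol}_n(G)/w_0^n$ does not increase under projection. Projecting down to a point shows that $\Psi\ge1$. Initially $\Psi\le(4d^3/\delta)^d$, and by (F1) each query multiplies $\Psi$ by at most $1-1/e$. This gives the bound. ∎

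**Proof of (b).**

1. *Number of queries.* A core point $(m\bar y+w)/(m+1)$ is the centroid of $(mG+w)/(m+1)\subset G$, a body of volume at least $\operatorname{vol}G/e$. By (F1), every cut therefore multiplies $\operatorname{vol}G$ by at most $1-e^{-2}$. As $\operatorname{vol}\pi\Pi\le(2\sqrt d)^m$, each of steps 2 and 3 makes at most $1+e^2\ln((2\sqrt d)^m/\mu_2)$ cuts.

   Each exchange in step 3 at least doubles $|\det(b_1,\dots,b_m)|$. This determinant starts at $\tau^m$ and never exceeds $(2\sqrt d)^m$. The query bound follows.

2. *A simplex determined by $f$.* Put $p_0=x_*$ and $F_i=\operatorname{aff}(p_0,\dots,p_i)$. For $i=1,\dots,m$, let $p_i$ minimize $f$ on $\{x\in\Pi:\operatorname{dist}(x,F_{i-1})\ge\tau\}$. These compact sets are nonempty and decreasing, so $f(p_0)\le\dots\le f(p_m)=:c_*$.

   The simplex $\Delta=\operatorname{conv}(p_0,\dots,p_m)$ has $m$-volume at least $\tau^m/m!$, and $f\le c_*$ on it. By the choice of $p_m$,
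$$x\in\Pi,\ f(x)<c_*\ \Longrightarrow\ \operatorname{dist}(x,F_{m-1})<\tau.\tag{2}$$

3. *The random projection.* The subspace $E=F_m-x_*$ does not depend on $\Gamma$. In an orthonormal basis, $\Gamma|_E$ is a standard Gaussian $m\times m$ matrix. The distance of each column from the span of the others is distributed as $|\mathcal N(0,1)|$.

   With probability at least $1-\beta/4$, all these distances exceed $\beta/(4m)$. Then $|\Gamma u|\ge\beta|u|/(4m^{3/2})$ on $E$. Markov's inequality for the squared Frobenius norm gives $\|\Gamma\|\le2d/\sqrt\beta$ with probability at least $1-\beta/4$. So with probability at least $1-\beta/2$,
$$|\pi u|\ge\sigma|u|\qquad(u\in E).\tag{3}$$
Fix such a $\pi$. Then $\operatorname{vol}\pi\Delta\ge\mu_1$, so step 2 does not abort.

4. *The level $c$ is low enough.* If $c\ge c_*$, then by (1) every cut of step 2 retains $\pi\Delta$. This contradicts the stopping rule. Hence $c<c_*$.

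5. *The level $c$ is not too low.* The set $Z=\{y:\operatorname{vol}\{\varphi\le\varphi(y)\}<\mu_2\}$ is an increasing union of sublevel sets of volume less than $\mu_2$. So $\operatorname{vol}Z\le\mu_2$.

   If the current body is $G_t$, the next query of step 2 falls in $Z$ with conditional probability at most $(m+1)^m\mu_2/\operatorname{vol}G_t$. These volumes decrease geometrically and are at least $\mu_1$, so $\sum_t1/\operatorname{vol}G_t\le e^2/\mu_1$ on every run. Thus $y_0\in Z$ with probability at most $e^2\beta/16<\beta/2$.

   Suppose $y_0\notin Z$. All cuts of step 3 retain $\{\varphi\le c\}$. Therefore step 3 does not abort, and $\pi x_*\in G$ at its end.

6. *Recovery of the flat.* Always $f(x_i)\le c<c_*$. By (2), every $x_i$ is within $\tau$ of $F_{m-1}$, so step 4 outputs a flat $A$.

   We can write $\pi x_*=(m+1)y'-m\bar y$ with both $y'$ and $\bar y$ in the final core. Hence $\pi x_*=y_0+\sum\alpha_ib_i$ with $|\alpha_i|\le2(2m+1)\le6m$. Put $\tilde x=x_0+\sum\alpha_i(x_i-x_0)$. Since $|b_i-\pi(x_i-x_0)|\le\tau$, we have $|\pi(x_*-\tilde x)|\le6m^2\tau$.

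   The point $\tilde x$ is an affine combination of the $x_i$ whose coefficients have absolute sum at most $13m^2$. So it lies within $13m^2\tau$ of both $A$ and $F_{m-1}$. Let $x'$ be its projection onto $F_{m-1}$. Then $x'-x_*\in E$, and (3) gives $|x'-x_*|\le19m^2\tau/\sigma$. Finally,
$$\operatorname{dist}(x_*,A)\le19m^2\tau/\sigma+26m^2\tau\le\delta.\qquad∎$$

**Example 1.** All queries of Method B are parallel, and a fixed direction would not do. Take $f=(x_1-\epsilon x_2)^2+\epsilon^4x_2^2$. The line $x_1=\epsilon/2$ nearly passes through $x_*=0$, but its answer has $x_2=1/(2+2\epsilon^2)$. The cause is a valley almost parallel to the queries, which is what (3) excludes.

## 4. On the optimality of the estimates

**Theorem 2.** *The following hold even for strongly convex $C^\infty$ functions, and even if answers include all derivatives of $f$ at $x_S$.*

(a) *If $\dim A\le m-2$ and $\delta\le1/3$, no randomized method with a bounded number of queries exists.*

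(b) *If $\dim A=m-1$, every randomized method has $N\ge\frac m{18}\big(\lfloor\log_3(1/\delta)\rfloor-1\big)$.*

(c) *If $\dim A=m-1$, every deterministic method has $N\ge(k+1)\log_2\frac1{\sqrt2\,\delta}$.*

Deterministic methods obey both (b) and (c), and $m+(k+1)=d+1$. Theorems 1 and 2 thus give the table of Section 1.

For the proof, fix a convex $C^\infty$ function $\psi$ with $\psi(t)=\max(t,0)$ for $|t|\ge1$. Define the smooth maximum
$$a\vee_\eta b=a+\eta\,\psi((b-a)/\eta).$$
It lies between $\max(a,b)$ and $\max(a,b)+\eta$, and equals $\max(a,b)$ when $|a-b|\ge\eta$. The gradient of $f\vee_\eta h$ is a convex combination of the two gradients, and
$$\nabla^2(f\vee_\eta h)=(1-\psi')\nabla^2f+\psi'\nabla^2h+\eta^{-1}\psi''\,(\nabla h-\nabla f)(\nabla h-\nabla f)^T.\tag{4}$$
Say that a function $h$ *blocks* a query $S$ if $h\ge1$ on $S$.

**Lemma 1.** *Let $h_1,\dots,h_T$ be convex $C^\infty$ functions. There are strongly convex $C^\infty$ functions $f_s$, each depending only on $h_1,\dots,h_s$, with the following property. For every $z\in\Pi$ with $\max_sh_s(z)\le-2$, some strongly convex $C^\infty$ function $f$ has minimizer $z$ and, for every $s$, answers each query blocked by $h_s$ as $f_s$ does.*

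**Proof.** Put $g_s=h_s+|x|^2/d$ and $g_{T+1}=|x-z|^2$. Starting from $\epsilon_1=1$ and $f_1=g_1$, define
$$\epsilon_s=\frac{\epsilon_{s-1}}{2+2\max_\Pi|g_s|},\qquad f_s=f_{s-1}\vee_{\epsilon_s/2}(\epsilon_sg_s),\qquad f=f_{T+1}.$$
These functions are strongly convex by (4).

Suppose $h_s$ blocks $S$ and $x$ minimizes $f_s$ on $S$. Then $f_s(x)\ge\epsilon_s$, whereas $\epsilon_ug_u(x)+\epsilon_u/2<\epsilon_s$ for all $u>s$. So $f=f_s$ near $x$, and by convexity $x$ minimizes $f$ on $S$.

Since $g_s(z)\le-1$, induction gives $f_s(z)\le-\epsilon_s/2$ for $s\le T$. Hence $f=\epsilon_{T+1}|x-z|^2$ near $z$. ∎

**Proof of Theorem 2(c).** Fix $\theta\in(0,1/2)$ and put $Z_0=\Pi$. Given the query $S_t$, take a nonconstant affine function $\ell_t$ vanishing on it. Choose its sign so that $\ell_t<0$ on at least half of the volume of $Z_{t-1}$. Put
$$h_t=1+K_t\ell_t,\qquad Z_t=Z_{t-1}\cap\{h_t\le-2\},$$
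with $K_t$ so large that $\operatorname{vol}Z_t\ge\theta\operatorname{vol}Z_{t-1}$. Answer according to $f_t$.

By Lemma 1, each point of $Z_N$ minimizes a function consistent with all the answers, and
$$\operatorname{vol}Z_N\ge\theta^N\operatorname{vol}\Pi.\tag{5}$$
So $Z_N$ must lie within $\delta$ of the output. By (F3), $\theta^N\le(\sqrt2\,\delta)^{k+1}$. Let $\theta\to1/2$. ∎

**Proof of Theorem 2(a).** Write $x=(y,w)\in\mathbb R^{m-1}\times\mathbb R^{k+1}$. Given $N\ge1$, put $\theta=1/(60N\sqrt d)$ and $\rho_s=\theta^{s-1}/2$. Take independent uniform $\xi_s\in[-1,1]^{k+1}$ and $y_*\in[-1,1]^{m-1}$. For $s\le N$ define
$$w_s=\sum_{u\le s}\rho_u\xi_u,\qquad h_s=\frac{|w-w_s|^2}{4d\rho_{s+1}^2}-3,\qquad z=(y_*,w_N).$$
Then $z\in\Pi$ and $h_s(z)\le-2$. Let $f$ be given by Lemma 1.

Suppose $h_u$ blocked the $u$-th query for all $u<s$. Then $S_s$ is chosen independently of $\xi_s$. Its projection to $\mathbb R^{k+1}$ lies in a hyperplane. If $h_s$ does not block $S_s$, then $w_s$ is within $4\sqrt d\,\rho_{s+1}$ of that hyperplane. By (F3), this has probability at most $6\sqrt d\,\theta=1/(10N)$.

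So with probability at least $9/10$ all queries are blocked in turn, and the output is then independent of $y_*$. Its projection to $\mathbb R^{m-1}$ lies in a hyperplane. By (F3), the success probability averaged over $f$ is at most $1/10+\sqrt2/3<2/3$. ∎

**Proof of Theorem 2(b).** We hide an $m$-dimensional search in a thin valley and tilt the valley slightly at each stage. A query then typically meets the valley near one point only. Write $x=(y,w)\in\mathbb R^m\times\mathbb R^k$. Put $p=\lfloor\log_3(1/\delta)\rfloor-1$, which we may assume positive, and let $T=mp$, $\gamma=3^{-p}$.

1. *The boxes.* Start from $B_0=[-1,1]^m$. Divide $B_{s-1}$ into three equal parts along one coordinate, taking the coordinates cyclically. Let $B_s$ be one of the two outer parts, chosen by a fair coin. Then $B_T$ is a cube of half-side $\gamma$.

   Let $\ell_s(y)$ be the signed distance to the hyperplane of the new facet, nonpositive on $B_s$. The two possible sets $\{\ell_s<\gamma/2\}$ are at distance at least $\gamma$ from each other.

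2. *The tilts.* Let $\Xi_s$ be independent and uniform among $k\times m$ matrices of operator norm at most $1/\sqrt m$. Put $\Lambda_s=\sum_{u\le s}\rho_u\Xi_u$, where $\rho_1=1/2$ and the other $\rho_u$ are chosen as follows.

   For a $k$-dimensional subspace $V$, let
$$\omega(V,\Lambda)=\min\{|w-\Lambda y|:(y,w)\in V,\ |(y,w)|=1\}.$$
This continuous function vanishes exactly when the map $(y,w)\mapsto w-\Lambda y$ is singular on $V$. The determinant of that map is a polynomial in $\Lambda$. It is not identically zero, because $V$ and $\{0\}\times\mathbb R^k$ have a common complement.

   Therefore $\Pr[\omega(V,\Lambda+\rho_s\Xi_s)\le t]$ decreases to $0$ as $t\downarrow0$. This probability is upper semicontinuous in $(V,\Lambda)$. By Dini's theorem the convergence is uniform over all $V$ and all $\|\Lambda\|\le1$. So there is a deterministic $\rho_{s+1}\in(0,\rho_s/2]$ such that, for all such $V$ and $\Lambda$,
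$$\Pr[\omega(V,\Lambda+\rho_s\Xi_s)>8\rho_{s+1}/\gamma]\ge2/3.\tag{6}$$
For $k=0$, omit this step and all terms involving $w$.

3. *The function.* Put
$$h_s=\frac{|w-\Lambda_sy|^2}{4\rho_{s+1}^2}+\psi\Big(\frac{10\,\ell_s(y)}\gamma-1\Big)-3.$$
Take $y_*$ uniform in $B_T$, and let $z=(y_*,\Lambda_Ty_*)\in\Pi$. As $|(\Lambda_T-\Lambda_s)y_*|\le2\rho_{s+1}$, we have $h_s(z)\le-2$. Let $f$ be given by Lemma 1.

4. *Given the earlier stages, $h_s$ blocks any fixed $S$ with probability at least $1/3$.* The inequality $h_s<1$ forces both $|w-\Lambda_sy|<4\rho_{s+1}$ and $\ell_s(y)<\gamma/2$. Apply (6) with $V\supset S-S$ and $\Lambda=\Lambda_{s-1}$. With probability at least $2/3$, any two points of $S$ satisfying the first condition are less than $\gamma$ apart. By step 1, at least one outcome of the independent coin then makes $h_s$ block $S$.

5. *Counting.* After each query, reveal new stages to the method until one blocks the query or all $T$ are revealed. By step 4, the expected total number revealed is at most $3N$. So all $T$ are revealed with probability at most $3N/T$.

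   Otherwise every query was blocked, and given the stages the output is independent of $y_*$. Its projection to $\mathbb R^m$ lies in a hyperplane. By (F3),
$$\frac23\le\frac{3N}T+\frac{\sqrt2\,\delta}\gamma\le\frac{3N}T+\frac{\sqrt2}3 .$$
Hence $N\ge T/18$. ∎

**Remark 1.** Exact solution of the auxiliary problems matters. If each is replaced by a bounded number of evaluations of $f$ and its derivatives, we get a method with $k=0$. By (a), for $d\ge2$ it has no uniform rate in argument. This complements Example 1 of [4], where a small gradient error destroys convergence in argument.

## 5. On Nesterov's method and its randomized modification

Let $k=d-1$, so that the output is a point $\hat x$. The *halving method* queries the middle section of the current box, keeps the half indicated by (1) for that box, and cycles through the coordinates. It outputs the center of the last box. For $d=2$ this is the method of [4] with exact line searches.

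*Random bisection* is a simplified Method B.

1. Draw $\nu$ uniformly from $[-1,1]^d$. Put $\pi x=\langle\nu,x\rangle$ and $G=\pi\Pi$.
2. Query and cut at the midpoint of the interval $G$, $N$ times.
3. Output the answer with the least value of $f$.

**Theorem 3.** *For $N$ divisible by $d$, the halving method guarantees $\|\hat x-x_*\|_\infty\le2^{-N/d}$. No deterministic method with $N$ queries guarantees a smaller error. For every $f$ and $N$, random bisection satisfies*
$$\Pr\big[\|\hat x-x_*\|_\infty\ge\delta\big]\le 2d\cdot2^{-N}/\delta .$$

**Proof.**

1. The last box of the halving method contains $x_*$ and has half-side $2^{-N/d}$.

2. If a deterministic method guarantees error $\delta$, the set $Z_N$ of (5) lies in a cube of half-side $\delta$. So $\delta^d\ge\theta^N$ for every $\theta<1/2$.

3. Let $p$ minimize $f$ on $\{x\in\Pi:\|x-x_*\|_\infty\ge\delta\}$. If random bisection errs by at least $\delta$, all its answers have value at least $f(p)$. By (1), the last interval contains both $\pi p$ and $\pi x_*$, so $|\langle\nu,p-x_*\rangle|\le2d\cdot2^{-N}$. The vector $p-x_*$ does not depend on $\nu$ and has a coordinate of modulus at least $\delta$. Hence $\langle\nu,p-x_*\rangle$ has density at most $1/(2\delta)$, which gives the bound. ∎

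On the square, every deterministic method therefore needs $2\log_2(1/\delta)$ line searches. Random bisection needs only $\lceil\log_2(4/(\beta\delta))\rceil$ for failure probability $\beta$.

## 6. On the dependence on the condition number

For $k\le d-2$, Theorem 2(a) shows that the cost of finding the whole minimizer must depend on $f$. Let $\mathcal F_\kappa$ be the class of $C^2$ functions with $|\nabla f|\le\kappa$ and $I\preceq\nabla^2f\preceq\kappa I$ on $\Pi$. Below, $C$ denotes absolute constants.

**Theorem 4.** *Let $k\le d-2$, $\kappa\ge Cd^{12}$ and $1/\kappa\le\delta<1$. Deterministically finding a point within $\delta$ of $x_*$ for every $f\in\mathcal F_\kappa$ takes $\Theta((d-k)\log\kappa)$ queries.*

**Proof.**

1. *Upper bound.* Apply the center-of-gravity method to $\varphi$, with $\pi$ a coordinate projection onto $\mathbb R^m$. After $N$ queries the best value has error at most $2\sqrt d\,\kappa(1-1/e)^{N/m}$ [2, Theorem 2.1]. Error $\delta^2/2$ suffices.

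2. *The resisting oracle.* Write $x=(y,\zeta)\in\mathbb R^{d-1}\times\mathbb R$ and put $n=\lceil(m-1)/5\rceil$. Split $N=nP$ queries into phases, indexing them in order by $t=(p,i)$ with $0\le p<P$ and $1\le i\le n$. For unit vectors $v_{p,i}\in\mathbb R^{d-1}$ chosen below, put
$$r_p=\frac{16^{-p}}{2\sqrt n},\quad a_p=16^{-3p},\quad z_0=0,\quad z_{p+1}=z_p-r_p\sum_iv_{p,i},\quad \xi_p(y)=\frac{y-z_p}{r_p},$$
$$h_{p,i}(y)=a_p\Big[\frac12-\frac i{4n}+\langle v_{p,i},\xi_p(y)\rangle+\frac{|\xi_p(y)|^2}{8n}\Big].$$
Let $a=a_{P-1}$, $\eta=a/(100dN)$ and $g_t=h_t+\eta\zeta^2$. Let $f_t$ be the successive smooth maximum $\vee_\eta$ of these functions up to index $t$. Answer query $t$ according to $f_t/(2\eta)$, and call the returned point $x_t=(y_t,\zeta_t)$.

3. *The directions.* On receiving query $(q,j)$, choose $v=v_{q,j}$ so that:

   (i) $\langle v,\xi_q(y)\rangle$ is constant and nonnegative on the query;

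   (ii) $v$ is orthogonal to $v_{q,i}$ and $\xi_q(y_{q,i})$ for all $i<j$;

   (iii) $v\perp v_{p,i}$ whenever $p<q$ and $|\langle v_{p,i},\sum_{l<j}v_{q,l}\rangle|\ge2^{q-p}$;

   (iv) $|\langle v,\xi_q(y_{p,i})\rangle|\le2^{q-p}|\xi_q(y_{p,i})|/\sqrt n$ for all $p<q$ and all $i$.

   We show that such a $v$ exists. The vectors of one phase are orthonormal. By Bessel's inequality, (iii) imposes at most $(n-1)\sum_{s\ge1}4^{-s}=(n-1)/3$ equations. The equations in (i)–(iii) therefore leave a subspace of dimension at least $m-1-\frac73(n-1)\ge2n-1$.

   Condition (iv) has the form $|\langle v,u_\alpha\rangle|\le1/\sqrt n$, where $\sum|u_\alpha|^2\le n/3$. The form $Q(v)=\sum\langle v,u_\alpha\rangle^2$ has trace at most $n/3$. So our subspace contains an $n$-dimensional subspace $W$ on which $Q(v)\le|v|^2$.

   The polyhedron defined in $W$ by (iv) is either unbounded or has a vertex. At a vertex at least $n$ constraints are tight, so $|v|^2\ge Q(v)\ge1$. In both cases this symmetric polyhedron contains a unit vector. Choose its sign to satisfy (i).

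4. *Later functions lie below earlier answers.* We claim that for $t=(p,i)$ and every later $t'=(q,j)$,
$$h_t(y_t)\ge a/4,\qquad h_{t'}(y_t)\le h_t(y_t)-a/(8n).\tag{7}$$
Put $R=|\xi_p(y_t)|/\sqrt n$. By (i), $h_t(y_t)\ge a_p(R^2+2)/8$, which gives the first inequality. For $q=p$, the second follows from (i) and (ii).

   Now let $q=p+s$ with $s\ge1$. Since $|z_q-z_p|\le\frac{16}{15}\sqrt n\,r_p$, we have $|\xi_q(y_t)|/\sqrt n\le R':=16^s(R+\frac{16}{15})$. By (iv) and $R'\ge16^s$,
$$h_{t'}(y_t)\le a_q\Big(\frac12+2^sR'+\frac{R'^2}8\Big)\le\frac38a_qR'^2\le\frac3{64}a_p(R^2+2).$$
This proves (7).

5. *The last coordinate remains undetermined.* A partial sum in (iii) changes by at most $1$ at each step, and stops changing once its modulus reaches $2^{q-p}$. Thus $|\langle v_{p,i},\sum_lv_{q,l}\rangle|\le2^{q-p}+1$. It follows that
$$h_{p,i}(z_P)\le a_p\Big[\frac12-1+\sum_{s\ge1}\frac{2^s+1}{16^s}+\frac18\Big(\frac{16}{15}\Big)^2\Big]\le-\frac a8 .$$
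Since $|z_P|\le8/15$, both points $z_\pm=(z_P,\pm1)$ lie in $\Pi$. With $f_N$ the last of the $f_t$, define
$$f_\pm=f_N\vee_\eta\big(\eta|x-z_\pm|^2\big).$$
The new term is at most $4d\eta$ on $\Pi$. Together with (7), this gives $f_\pm=f_t$ near each $x_t$. So both $f_\pm/(2\eta)$ are consistent with all the answers.

   Also $f_N(z_\pm)\le-a/8+(N+1)\eta<-\eta$, so $z_\pm$ minimizes $f_\pm$. The two minimizers are at distance $2$, and the method errs by at least $1$ on one of them.

6. *Conditioning.* On $\Pi$, each function entering the smooth maxima has gradient of norm at most $5\sqrt d$ and Hessian between $2\eta I$ and $I$. By (4), $f_\pm/(2\eta)\in\mathcal F_\kappa$ once $\kappa\ge CNd/\eta^2$. For this, $\kappa\ge Cd^62^{27P}$ suffices. Under the hypothesis on $\kappa$ we may take $P$ of order $\log\kappa$. Since $n\ge m/10$, the bound follows. ∎

**Remark 2.** For $f\in\mathcal F_\kappa$, minimizing $f/\kappa$ to accuracy $1/(8\kappa)$ locates $x_*$ within $1/2$. Consider the class of [4] in dimension $d$, with both Lipschitz constants equal to $1$. For $k\le d-2$ and $\varepsilon\le1/(Cd^{12})$, Theorem 4 and step 1 of its proof show that its deterministic complexity in function value is $\Theta((d-k)\log(1/\varepsilon))$. Thus even exact minimization over half-dimensional sections does not improve the order of the center-of-gravity bound.

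## 7. Conclusion

Exact auxiliary problems of dimension $k$ determine $k+1$ coordinates of the minimizer at a rate independent of the function, and no more. This costs $\Theta(d\log(1/\delta))$ problems deterministically and $\Theta((d-k)\log(1/\delta))$ with randomization. On the square, Nesterov's method is exactly optimal among deterministic methods, while one random direction asymptotically halves the number of line searches.

The results count auxiliary problems rather than arithmetic operations. The lower bounds assume that an auxiliary problem reveals $f$ only at its solution. We have not determined the best constant for randomized methods on the square, nor whether Theorem 4 holds for randomized methods.
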